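\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Screening Trains Its Own Model:\\ Optimal Allocation without Prior Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A program that can screen $\alpha n$ of its $n$ candidates and serve $\beta n$ of them should, if it knows their risks, screen a band at the allocation margin. Risks must be learned, however, and the labels come from the same screening budget. We show that the budget need not be divided between the two uses. Our procedure starts with no labels, never exceeds either budget, and in expectation serves within $\widetilde O(\sqrt{dn\beta/\alpha})$ as many vulnerable units as the best screening rule, chosen in hindsight from any model class of VC dimension $d$. It makes no assumption on how vulnerability depends on covariates, and it allows imperfect tests. For perfect tests the rate is minimax optimal up to a logarithm, even among procedures given a free training sample as large as the whole screening budget. By contrast, every design that first labels a training sample and then deploys its remaining screens loses order $d^{1/3}n^{2/3}$ in the worst case. We determine the optimal exponent for every number of screening waves, and $O(\log\log n)$ waves give the best rate. The main tool is a relocation lemma: screening can be moved from the margin to units on which plausible models disagree, at no first-order loss, whatever the true outcomes are.
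\end{abstract}

\section{Introduction}

Programs that distribute cash, treatment or demining teams seldom know who needs them. They can verify a minority of cases and must rely on prediction for the rest. Cortes-Gomez, Dulce Rubio, Pati\~no and Wilder~\cite{source} determined how to combine the two when the true risk $\mu(X)=\PP(Y=1\mid X)$ is known: serve the highest risks directly, and screen the band just below them. They left open the effects of estimation error and of imperfect screening.

Estimation changes the problem because a training label is itself a screening. A visit to a household at the margin improves an allocation decision, but may say nothing about whether the model ranks other households correctly. A visit to a random household tests the model, but is often wasted on an obvious case. This suggests spending $k_0$ screens on training and the rest on the band. For fixed budget shares, the loss is then of order $k_0+n/\sqrt{k_0}$, which is at best $n^{2/3}$.

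We ask: \textit{how much must a program lose when it has to learn its risk model from its own screening?} In the minimax sense and up to a logarithm, it loses no more than it would with a free training sample as large as its screening budget. The reason is that a program which is undecided between serving and rejecting a unit can screen that unit instead. The gain from doing so covers the loss from withdrawing a screen from the band, and such units are the ones needed to tell the remaining models apart.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Screening waves & 1 & 2 (train, then deploy) & 3 & $\Theta(\log\log n)$ or more\\
\midrule
Minimax regret & $n$ & $d^{1/3}n^{2/3}$ & $d^{3/7}n^{4/7}$ & $d^{1/2}n^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Vulnerable units missed relative to the best rule in hindsight, up to logarithms, for perfect screening and fixed $0<\alpha\le\beta\le1/2$.}
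\label{tab:rates}
\end{table}

The paper establishes four results.
\begin{itemize}
\item We give a procedure with regret $\widetilde O(\sqrt{dn\beta/\alpha})$ on every population, under hard budgets and with possibly noisy tests (Theorem~\ref{thm:main}).
\item We prove a lower bound that matches in $d$, $n$, $\alpha$ and $\beta$ together, and that persists when training data are supplied for free (Theorem~\ref{thm:lower}).
\item We determine the value of each additional wave of screening (Theorem~\ref{thm:waves} and Table~\ref{tab:rates}).
\item When the split of money between screening and allocation must also be learned, we obtain regret $\widetilde O(\sqrt{dn})$ against programs that screen at least a given share of the population. Against programs that do not screen, order $n^{2/3}$ can be unavoidable (Theorem~\ref{thm:split}).
\end{itemize}

\section{Related work}

Our model and benchmark come from~\cite{source}. Selective information acquisition with a known distribution was studied earlier by Cai et al.~\cite{cai}. Work on learning allocation rules usually takes the sample as given~\cite{kitagawa} or counts it as a separate resource~\cite{casacuberta}. Jacobsen and Kohli~\cite{jacobsen} charge the sampling of welfare scores to the aid budget, and Wilder and Welle~\cite{wilder} trade targeting against the estimation of treatment effects. We instead compete with a rule that has already been optimized over a model class and that spends the entire screening budget on verification.

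Screening is a form of abstention~\cite{chow}. The idea of abstaining where good classifiers disagree appears in Bousquet and Zhivotovskiy~\cite{bousquet}, Neu and Zhivotovskiy~\cite{neu} and Puchkin and Zhivotovskiy~\cite{puchkin}. There abstention has a known price, and labels are obtained separately. The closest feedback model is that of Gangrade et al.~\cite{gangrade}, where labels arrive only on abstention. Their benchmark must make no errors, so it cannot serve or reject units whose status is uncertain, and there is no allocation budget. Moving probability to informative actions without increasing loss is also a tool in partial monitoring~\cite{lattimore}. Our relocation lemma needs no prices and preserves two budgets, although the use of one of them depends on the unknown outcomes.

Label-efficient prediction~\cite{cesa} gives regret of order $n\sqrt{\log N/k}$ with $k$ labels, against $N$ experts that do not screen. Contextual bandits with knapsacks~\cite{agrawal} require the reward of each chosen action to be observed, which fails for direct allocation. We borrow policy elimination and its low-variance designs from Dud\'ik et al.~\cite{dudik} and Agarwal et al.~\cite{agarwal}. The wave sizes and the single-group argument in Theorem~\ref{thm:waves} follow work on batched bandits~\cite{perchet,gao}.

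\section{Setup: Resource Allocation under Epistemic Uncertainty}

There are $n\ge2$ units with known covariates $x_i$ and unknown statuses $y\in\{0,1\}^n$. The vector $y$ is fixed and arbitrary. The budgets are integers $k=\alpha n$ and $m=\beta n$ with $1\le k\le m\le n$. We write $|v|=\sum_i v_i$ for a nonnegative vector and $y(S)=\sum_{i\in S}y_i$. The symbols $c_0,C$ denote positive absolute constants.

\paragraph{Screening.} A unit can be screened once. The results $Z_i\in\{0,1\}$ are independent, with $\PP(Z_i=1)=\theta_{y_i}$ for known $\theta_0<\theta_1$. Put $J=\theta_1-\theta_0$. \emph{Perfect screening} is the case $J=1$.

An \emph{$r$-wave procedure} screens $r$ successive sets, each chosen from earlier results and possibly at random. It then selects a set $R$ of recipients. In every run it must screen at most $k$ units and have $|R|\le m$.

\paragraph{Benchmark.} Let $\mathcal F$ be any class of risk models. Let $\cH\subseteq\{0,1\}^n$ consist of the indicators of the sets $\{i:f(x_i)>q\}$, for $f\in\mathcal F$ and $q\in\mathbb R$, and let $d$ be its VC dimension. Define
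\[
L=\log(8n^2|\cH|),\qquad \omega=\sqrt{nL}/J .
\]
Sauer's lemma gives $L=O(d\log n)$.

A \emph{rule} is a pair $p=(t,u)$ of vectors in $\operatorname{conv}\cH$ with $t\le u$. It serves unit $i$ directly with probability $t_i$. With probability $s_i=u_i-t_i$ it screens the unit, and serves it if $Z_i=1$. Rules include every screening band of every model, random tie-breaking, and mixtures of these. The probabilities of being served, for vulnerable and other units respectively, are
\[
a=t+\theta_1s,\qquad b=t+\theta_0s .
\]
Both vectors lie in $\operatorname{conv}\cH$. Put $\TP(p)=\ip{y}{a}$ and $\FP(p)=\ip{\one-y}{b}$, and let
\[
\OPT=\max\{\TP(p):\ |s|\le k,\ \TP(p)+\FP(p)\le m\}.
\]
The \emph{regret} of a procedure is $\OPT-\EE\,y(R)$. The benchmark chooses its model and thresholds with full knowledge of $y$, and need only meet the budgets on average.

\section{Resource Allocation with a Learned Model}

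We first explain why screening can be moved, then state the guarantee and its limits. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Relocating the Screening Band}

Whether a rule is feasible depends on $y$. We absorb that constraint into the concave objective
\[
W_y(p)=\min\{\ip{y}{a},\ m-\ip{\one-y}{b}\}.
\]
A feasible rule has $W_y=\TP$. If $|s|\le k$ but $\TP+\FP>m$, scaling the rule by $m/(\TP+\FP)$ makes it feasible with value at least $m-\FP$. Hence
\begin{equation}\label{eq:W}
W_y(p)\le\OPT\quad\text{whenever }|s|\le k,\qquad\text{with equality at an optimal rule.}
\end{equation}

\begin{lemma}[Relocation]\label{lem:move}
Let $p$ be a rule and let $0\le c_i\le\min\{u_i,1-t_i\}$. Screen unit $i$ with probability $c_i$. Set $A_i=A_i'=Z_i$ if it is screened, and otherwise set
\begin{equation}\label{eq:lists}
A_i=\frac{a_i-\theta_1c_i}{1-c_i},\qquad A_i'=\frac{b_i-\theta_0c_i}{1-c_i}.
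\end{equation}
\begin{enumerate}
\item[(i)] We have $A_i,A_i'\in[0,1]$ and
\[
\EE[y_iA_i]=y_ia_i,\qquad \EE[(1-y_i)A_i']=(1-y_i)b_i,\qquad \EE[A_i-A_i']=J(s_i-c_i).
\]
\item[(ii)] Given any $A,A'\in[0,1]^n$, let $z=mA'/|A'|$ if $|A'|\ge m$, and $z=mA/\max\{m,|A|\}$ otherwise. Then $z\in[0,1]^n$, $|z|\le m$, and for every $y$,
\[
\ip{y}{z}\ \ge\ \min\{\ip{y}{A},\ m-\ip{\one-y}{A'}\}-(|A|-|A'|)^+ .
\]
\end{enumerate}
\end{lemma}

The list $A$ reproduces the true positives of the rule, and the list $A'$ reproduces its false positives. We choose between them after screening, by comparing an observed count with $m$. Thus any admissible $c$ with $|c|\ge|s|$ attains $W_y(p)$ up to $O(\sqrt n)$, for all $y$ at once. The room for relocation is
\[
\min\{u_i,1-t_i\}=s_i+\min\{t_i,\,1-u_i\}.
\]
The last term is the smaller of the probabilities of serving and of rejecting unit $i$ unscreened. It vanishes for a single band, and is large where a mixture of models disagrees.

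\subsection{Optimal Learning from Screening}

\begin{theorem}[Allocation without Prior Data]\label{thm:main}
For every model class and every $r\ge2$, there is an $r$-wave procedure whose regret, for every $y\in\{0,1\}^n$, is at most
\[
C\,\omega\,\max\Bigl\{\sqrt{m/k},\ (m/\omega)^{1/(2^r-1)}\Bigr\}.
\]
In particular, $O(\log\log n)$ waves give regret $O\bigl(J^{-1}\sqrt{(\beta/\alpha)\,dn\log n}\bigr)$.
\end{theorem}

\begin{proof}[Proof sketch]
The procedure, given in Section~\ref{sec:alg}, treats a random batch of units in each wave.

\textit{Step 1: Relocated screens compare all surviving rules.} Each early wave uses a balanced mixture of the surviving rules and screens as much as Lemma~\ref{lem:move} permits. This estimates the values of all survivors up to a common shift, so poor rules can be discarded.

\textit{Step 2: The last wave repays the extra screens.} The early waves use a small part of the budget. The last wave thins its band so that the total is at most $k$.

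\textit{Step 3: Repayment is free to first order.} By Lemma~\ref{lem:move}, the final value is at least the average value of the rules used, up to sampling error. The number of relocated screens does not enter the loss.
\end{proof}

The population optimum of~\cite{source} is therefore attainable without knowing the risk. Recall that its band satisfies $\PP(q_\alpha\le\mu\le q_\beta)=\alpha$ and $\EE[\mu\one\{q_\alpha\le\mu\le q_\beta\}]+\PP(\mu>q_\beta)=\beta$. Its value is $V^*(\alpha,\beta)=\EE[\mu\one\{\mu\ge q_\alpha\}]$.

\begin{corollary}\label{cor:iid}
Suppose that screening is perfect, the pairs $(x_i,y_i)$ are i.i.d., such a band exists, and $\mu\in\mathcal F$. If the superlevel sets of $\mathcal F$ have VC dimension at most $d$, then $O(\log\log n)$ waves give
\[
\frac{\EE\,y(R)}{n}\ \ge\ V^*(\alpha,\beta)-C\sqrt{\frac{\beta\,d\log n}{\alpha n}} .
\]
\end{corollary}

\subsection{Value of Training Data and of Additional Waves}

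\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let screening be perfect, $k\le m\le n/2$ and $d\ge2$. There are a class of VC dimension at most $d$ and a random risk vector $\mu$ such that, with independent $y_i\sim\mathrm{Bernoulli}(\mu_i)$, every procedure has expected regret at least
\[
c_0\min\bigl\{m,\sqrt{dnm/k}\bigr\}-C .
\]
This holds for any number of waves. It also holds if each unit, independently with probability $\alpha$, comes with a free training label drawn afresh from $\mathrm{Bernoulli}(\mu_i)$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:lower} match up to a factor $O(\sqrt{\log n})$ and an additive constant. In this sense a screen counts once as a verification and once more as a training example. Obtaining both uses requires several waves.

\begin{theorem}[Value of Additional Waves]\label{thm:waves}
Let screening be perfect, $k\le m\le n-k$, $2\le d\le k/40$ and $r\ge1$. There are a class of VC dimension at most $d$ and a random population, whose true risk belongs to the class, on which every $r$-wave procedure has expected regret at least
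\[
\frac{c_0}{r^2}\,d\,(k/d)^{2^{r-1}/(2^r-1)}-C .
\]
\end{theorem}

For fixed $\alpha$ and $\beta$, this matches Theorem~\ref{thm:main} and gives Table~\ref{tab:rates}. Labeling a sample, fitting a model and screening its band is a two-wave procedure. No choice of sample, estimator or band brings its worst-case regret below order $d^{1/3}n^{2/3}$. Regret $\widetilde O(\sqrt n)$ at fixed $d$ requires $\Omega(\log\log n)$ waves.

\subsection{Learning the Budget Split}

Suppose now that a screen costs $\kappa\in(0,1)$ and an allocation costs $1$, and that total spending may never exceed $B\le n$. For $0\le k_0\le B/2$, let $\OPT(k_0)$ be the largest value of $\OPT$ over real splits with $k_0\le k\le m$ and $\kappa k+m=B$.

\begin{theorem}[Learning the Split]\label{thm:split}
\leavevmode
\begin{enumerate}
\item[(i)] For given $k_0>0$, regret $C\omega\sqrt{B/k_0}$ against $\OPT(k_0)$ is attainable in $O(\log\log n)$ waves.
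\item[(ii)] Against $\OPT(0)$, regret $C(\omega^2B)^{1/3}$ is attainable. For perfect screening and integer $B\le n/2$, there is a class of two models on which every procedure has worst-case regret at least $c_\kappa B^{2/3}$, where $c_\kappa>0$ depends only on $\kappa$.
\end{enumerate}
\end{theorem}

With known risk, screening is worthwhile when the risk at the allocation margin is below $1-\kappa$~\cite[Corollary~2]{source}. The hard instance in (ii) lies above that cutoff, where every screen is a net loss. If the best program is known to screen at least a fixed share of the population, (i) gives the square-root rate.

\section{Computing the Screening Waves}\label{sec:alg}

Put $\xi=\min\{k/m,(\omega/m)^{2/(2^r-1)}\}$. For $j<r$ define
\[
g_j=\tfrac1{16}\,4^{-(r-j)}\,\xi^{2^{r-j}-1},\qquad \gamma_j=\sqrt{\frac{L}{ng_j}},\qquad e_j=\frac{14\,\omega}{\sqrt{g_j}} .
\]
Let $g_r=1-\sum_{j<r}g_j$ and $G_j=\sum_{l\ge j}g_l$. Then $\sum_{j<r}g_j\le\xi/48$ and $G_j\ge47/48$.

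A rule $(t,u)$ in a polytope $\cK$ of rules is \emph{$\gamma$-balanced} if
\begin{equation}\label{eq:balance}
\sum_{i=1}^n\left(\frac{\gamma+u_i'}{\gamma+u_i}+\frac{\gamma+1-t_i'}{\gamma+1-t_i}\right)\le3n\qquad\text{for all }(t',u')\in\cK .
\end{equation}

\begin{lemma}[Balanced Rules]\label{lem:balance}
For $\gamma\ge n^{-1/2}$, every nonempty polytope of rules contains a $\gamma$-balanced rule. One can be found by solving $O(n\log n)$ linear programs over the polytope.
\end{lemma}

\paragraph{The procedure.} Start with $P_1=[n]$ and $\cK_1=\{p:|s|\le k,\ |t|\le m\}$. For $j=1,\dots,r-1$, do the following.
\begin{enumerate}
\item Find a $\gamma_j$-balanced $p^j\in\cK_j$, and set $c^j_i=\min\{u_i^j,1-t_i^j\}$.
\item Put each unit of $P_j$ in the batch $I_j$ independently with probability $g_j/G_j$. Screen each $i\in I_j$ independently with probability $c_i^j$. Set $P_{j+1}=P_j\setminus I_j$.
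\item Estimate and eliminate:
\[
\hat y_i=\frac{\one\{i\text{ screened in wave }j\}\,(Z_i-\theta_0)}{Jg_j(c_i^j+\gamma_j)},\qquad
\cK_{j+1}=\Bigl\{p\in\cK_j:W_{\hat y}(p)\ge\max_{\cK_j}W_{\hat y}-2e_j\Bigr\}.
\]
\end{enumerate}
Let $K$ be the number screened so far, and finish as follows.
\begin{enumerate}\setcounter{enumi}{3}
\item Choose any $p^r\in\cK_r$ and set $I_r=P_r$. Let $c^r=\phi s^r$, where $\phi$ is the largest number in $[0,1]$ with $\sum_{i\in I_r}c_i^r\le(k-K-\sqrt{nL})^+$. Screen each $i\in I_r$ independently with probability $c_i^r$.
\item For $i\in I_j$, form $A_i,A_i'$ from $(p^j,c^j)$ as in Lemma~\ref{lem:move}, and compute $z$. Draw a set $R$ with $|R|\le m$ and inclusion probabilities $z$, for example by systematic sampling.
\end{enumerate}
If the set drawn in some wave would take the number of screens above $k$, stop before screening it and allocate nothing. Both budgets then hold in every run.

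Each $\cK_j$ is a nonempty polytope, cut out of $(\operatorname{conv}\cH)^2$ by $O(n+r)$ explicit inequalities. By the equivalence of separation and optimization~\cite{gls}, the linear programs, with rational coefficients, reduce in polynomial time to weighted classification over $\cH$.

\section{Discussion and Limitations}

With a known risk model, screening belongs at the margin. With an unknown one, it should also go where plausible models disagree, and it should be spread over a few waves. No separate training survey is then needed to reach the minimax rate.

The relocation lemma uses binary vulnerability, equal screening costs and known error rates common to all units. Our lower bounds concern perfect screening and the hardest classes of a given dimension. Particular classes may be easier, and we do not claim that the dependence on $J$ is optimal. The bounds for a fixed number of waves match when $\alpha$ and $\beta$ are constants, but not for all vanishing budget shares. Weighted classification can be computationally hard, and we have not optimized constants or tested the procedure on field data.

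\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:move} (Relocation)]
(i) Each numerator in~\eqref{eq:lists} has the form $(1-\theta)t_i+\theta(u_i-c_i)$. Both $t_i$ and $u_i-c_i$ lie in $[0,1-c_i]$, so $A_i,A_i'\in[0,1]$. Moreover,
\[
\EE A_i=a_i+c_i(\theta_{y_i}-\theta_1),\qquad \EE A_i'=b_i+c_i(\theta_{y_i}-\theta_0).
\]
These also hold when $c_i=1$, since both numerators then vanish. The three identities follow.

(ii) If $|A'|\ge m$, then $z\le A'$ and $|z|=m$. Hence $\ip yz=m-\ip{\one-y}{z}\ge m-\ip{\one-y}{A'}$. Otherwise $z\le A$ and $|A-z|=(|A|-m)^+\le(|A|-|A'|)^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance} (Balanced Rules)]
The potential $\Phi(p)=\sum_i[\log(\gamma+u_i)+\log(\gamma+1-t_i)]$ varies by at most $2n\log(1+1/\gamma)$. One linear program either verifies~\eqref{eq:balance} or finds a violating $p'$. In the latter case, the $2n$ ratios $\rho_l$ in~\eqref{eq:balance} satisfy $\sum_l(\rho_l-1)>n$ and $|\rho_l-1|\le1/\bar\gamma$, where $\bar\gamma=\min\{\gamma,1\}$.

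Replace $p$ by $(1-\tau)p+\tau p'$ with $\tau=\bar\gamma^2/4$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the potential increases by at least $\tau n-2n\tau^2/\bar\gamma^2=n\bar\gamma^2/8\ge1/8$. This can happen only $O(n\log n)$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Allocation without Prior Data)]
The claimed bound is $C\omega/\sqrt\xi$. Regret never exceeds $m$, so we may assume $\omega^2<km$, which implies $k>L$. We may also assume $r\le n$, since the second term of the maximum is at most $2$ when $r=n$.

We analyze the procedure with its stopping instruction removed, and bound the probability that the instruction is triggered in Step~2. Write $\EE_j$ for expectation given everything before wave $j$.

The set $P_j$ contains each unit independently with probability $G_j$. By Hoeffding's inequality and a union bound, except with probability $4r|\cH|e^{-L}$,
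\begin{equation}\label{eq:partition}
\bigl|\ip{w\one_{P_j}/G_j-w}{v}\bigr|\le\sqrt{nL}
\qquad\text{for all }j\le r,\ w\in\{y,\one-y\},\ v\in\operatorname{conv}\cH .
\end{equation}
Here $w\one_{P_j}$ is the coordinatewise product.

\textit{Step 1: Relocated screens compare all surviving rules.} Fix $j<r$, condition on the past, and drop the index from $g,\gamma,c$. Define
\[
\bar y=y\one_{P_j}/G_j,\qquad M_i=\one\{1-t_i^j<u_i^j\},\qquad Q(v)=\sum_i\frac{|v_i-M_i|}{c_i+\gamma}.
\]
Since $M$ is binary, $Q$ is affine on $[0,1]^n$. We have $c_i=u_i^j$ when $M_i=0$, and $c_i=1-t_i^j$ when $M_i=1$. So for $(t,u)\in\cK_j$ and $t\le v\le u$, balance gives
\begin{equation}\label{eq:Q}
Q(v)\le\sum_{M_i=0}\frac{u_i}{u_i^j+\gamma}+\sum_{M_i=1}\frac{1-t_i}{1-t_i^j+\gamma}\le3n .
\end{equation}

Fix $h\in\cH$ and put $\eta=Jg\gamma$. The variables $X_i=\hat y_i(h_i-M_i)$ are conditionally independent and satisfy $|\eta X_i|\le1$. Unit $i$ is screened in this wave with probability at most $2gc_i$, so $\sum_i\EE_jX_i^2\le2Q(h)/(J^2g)$. Using $e^x\le1+x+x^2$ on $[-1,1]$, we obtain
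\[
\EE_j\exp\Bigl(\pm\eta\sum_i(X_i-\EE_jX_i)\Bigr)\le\exp\Bigl(\eta^2\sum_i\EE_jX_i^2\Bigr).
\]
By Markov's inequality, except with probability $2|\cH|e^{-L}$,
\begin{equation}\label{eq:dev}
\bigl|\ip{\hat y-\EE_j\hat y}{v-M}\bigr|\le\frac{2\gamma Q(v)}{J}+\frac{L}{Jg\gamma}
\end{equation}
for all $v\in\cH$. As $Q$ is affine, \eqref{eq:dev} extends to $\operatorname{conv}\cH$. Also $\EE_j\hat y_i=\bar y_ic_i/(c_i+\gamma)$ and $\bar y_i\le2$, so
\[
\bigl|\ip{\EE_j\hat y-\bar y}{v-M}\bigr|\le2\gamma Q(v).
\]

Let $\zeta=\ip{\hat y-\bar y}{M}$, and note that $n\gamma=L/(g\gamma)=\sqrt{nL/g}$. Take $v$ to be the vector $a$ or $b$ of a rule in $\cK_j$. Combining the last display with \eqref{eq:partition}--\eqref{eq:dev} gives
\[
\bigl|\ip{\hat y-y}{v}-\zeta\bigr|\le\frac{7}{J}\sqrt{nL/g}+6\sqrt{nL/g}+\sqrt{nL}\le e_j .
\]
Both terms of $W_{\hat y}=\min\{\ip{\hat y}{a},\,m-|b|+\ip{\hat y}{b}\}$ carry the same shift $\zeta$. Thus $|W_{\hat y}-W_y-\zeta|\le e_j$ throughout $\cK_j$.

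An optimal rule belongs to $\cK_1$, because $|t|\le\TP+\FP$. By~\eqref{eq:W} and induction it is never eliminated. Therefore
\begin{equation}\label{eq:survive}
W_y(p)\ge\OPT-4e_j\qquad\text{for all }p\in\cK_{j+1}.
\end{equation}

\textit{Step 2: The last wave repays the extra screens.} For $j<r$, the number screened in wave $j$ is conditionally a sum of independent indicators, with mean at most $2g_j|u^j|\le4g_jm$. These bounds sum to at most $k/12$. Hence $\EE e^{2K}\le\exp((e^2-1)k/12)\le e^k$, and $\PP(K>k)\le e^{-k}\le e^{-L}$.

If $K\le k$, the last wave either screens nobody or has conditional mean at most $k-K-\sqrt{nL}$. By Hoeffding's inequality it exceeds $k-K$ with probability at most $e^{-L}$.

Let $\mathcal E$ be the event that the budget is not exceeded and that \eqref{eq:partition} and \eqref{eq:dev} hold in every wave. Then $\PP(\mathcal E^c)\le(6r|\cH|+2)e^{-L}\le1/n$.

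\textit{Step 3: Repayment is free to first order.} Each of the four totals
\[
\ip yA,\qquad\ip{\one-y}{A'},\qquad|A|-|A'|,\qquad K
\]
has the form $\sum_j\sum_i\one\{i\in I_j\}F_{ij}$ with $|F_{ij}|\le1$. Within a wave the summands are conditionally independent. Call the sum over waves of their $\EE_j$-expectations the \emph{compensator}. The total minus its compensator is the final value of a martingale, with variance at most $\sum_j\EE|I_j|=n$. Let $D_1,\dots,D_4$ be the absolute values of these differences, so that $\EE D_l\le\sqrt n$.

Work on $\mathcal E$. By Lemma~\ref{lem:move}(i) and~\eqref{eq:partition}, the first two compensators are within $\sqrt{nL}$ of $\sum_jg_j\TP(p^j)$ and $\sum_jg_j\FP(p^j)$. The third is
\begin{equation}\label{eq:third}
J\sum_{j=1}^rg_j\ip{\one_{P_j}/G_j}{s^j-c^j}.
\end{equation}
If $\phi=1$, this is nonpositive, because $c^j\ge s^j$ for every $j$.

If $\phi<1$, apply~\eqref{eq:partition} to $u^j$ and $t^j$ with both choices of $w$. This shows that the terms in $s^j$ sum to at most $k+4\sqrt{nL}$. The terms in $c^j$ with $j<r$ form the compensator of $K$, which is at least $K-D_4$. The term in $c^r$ is at least $k-K-\sqrt{nL}$, since the constraint defining $\phi$ is tight. In both cases \eqref{eq:third} is at most $5\sqrt{nL}+D_4$.

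A minimum of averages is at least the average of the minima. Lemma~\ref{lem:move}(ii) therefore gives, on $\mathcal E$,
\begin{equation}\label{eq:value}
\ip yz\ge\sum_jg_jW_y(p^j)-6\sqrt{nL}-\sum_{l=1}^4D_l .
\end{equation}

The wave sizes satisfy
\[
mg_1\le m\,\xi^{(2^r-1)/2}/\sqrt\xi\le\omega/\sqrt\xi,\qquad
g_j/\sqrt{g_{j-1}}\le8\cdot2^{-(r-j)}/\sqrt\xi\quad(2\le j\le r).
\]
Also $\OPT-W_y(p^1)\le2m$. With~\eqref{eq:survive}, this yields
\[
\sum_jg_j\bigl(\OPT-W_y(p^j)\bigr)\le2mg_1+4\sum_{j=2}^rg_je_{j-1}\le C\omega/\sqrt\xi .
\]
Take expectations in~\eqref{eq:value}. Rounding preserves $\ip yz$ in expectation, and $\mathcal E^c$ adds at most $m/n\le1$ to the regret. For the last claim of the theorem, choose $r$ with $2^r-1\ge\log_2n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Apply the population band to the sample, obtaining a rule $p$ with $\EE\,\TP(p)=nV^*$. If $|s|>k$, scale $s$ down to total $k$, keeping $t$ fixed. By~\eqref{eq:W},
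\[
\OPT\ge\TP(p)-(|s|-k)^+-(\TP(p)+\FP(p)-m)^+ .
\]
The variables $|s|$ and $\TP(p)+\FP(p)$ are binomial with means $k$ and $m$. Hence $\EE\,\OPT\ge nV^*-\sqrt n$. Now apply Theorem~\ref{thm:main} conditionally on the sample.
\end{proof}

\paragraph{An inequality for the lower bounds.} Let screening be perfect, and let the $y_i$ be independent $\mathrm{Bernoulli}(\mu_i)$ given $\mu$. For any procedure, let $S$ be the screened set and $T=R\setminus S$. Then
\[
y(R)\le y(S)+y(T),\qquad y(R)\le m-|T|+y(T).
\]
The run does not depend on $y_i$ until $i$ is screened. So, given $\mu$, the events $\{i\in S\}$ and $\{i\in T\}$ are independent of $y_i$. Averaging the two inequalities with weights $1-\lambda$ and $\lambda\in[0,1]$ gives
\begin{equation}\label{eq:dual}
\EE\,y(R)\le\lambda m+\EE\Bigl[\sum_{i\in S}(1-\lambda)\mu_i+\sum_{i\in T}(\mu_i-\lambda)\Bigr].
\end{equation}
We prove Theorem~\ref{thm:waves} first, because Theorem~\ref{thm:lower} reuses its construction.

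\begin{proof}[Proof of Theorem~\ref{thm:waves} (Value of Additional Waves)]
Take disjoint sets $U_1,U_{3/4},U_{1/2}$, whose risks are their subscripts, of sizes
\[
m_1=m-\lfloor0.8k\rfloor,\qquad \nu=\lfloor k/2\rfloor,\qquad k .
\]
Add $d-1$ groups, each of size $\ell=\lfloor k/(10(d-1))\rfloor\ge4$. This uses at most $m+k$ units, and the rest have risk $0$. Group $g$ has risk $1/2+\sigma_g\Delta_g$. The pairs $(\sigma_g,\Delta_g)$ are i.i.d., with $\sigma_g$ a uniform sign and $\Delta_g\in(0,1/8]$ independent of it. The law of $\Delta_g$ is chosen in Step~3.

Let $\mathcal F$ consist of all these risk vectors. Apart from $\emptyset$, $U_1$ and $[n]$, a superlevel set consists of $U_1\cup U_{3/4}$, some of the groups, and possibly $U_{1/2}$. So $|\cH|\le2^d+3<2^{d+1}$, and the VC dimension is at most $d$.

\textit{Step 1: The procedure.} Use~\eqref{eq:dual} with $\lambda=2/3$, and add $(k-|S|)/6\ge0$. A screened unit then contributes $\mu_i/3-1/6$, and a unit of $T$ contributes $\mu_i-2/3$. If $N_g$ units of group $g$ are screened, it follows that
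\[
\EE\,y(R)\le V_0+\tfrac13\sum_g\EE[\sigma_g\Delta_gN_g],\qquad V_0=\tfrac{2m}3+\tfrac k6+\tfrac{m_1}3+\tfrac\nu{12}.
\]

\textit{Step 2: The benchmark.} Let $\Gamma$ be the union of the groups with $\sigma_g=1$, so $|\Gamma|\le k/10$. Let $\rho$ and $\tau$ be the averages of $y$ over $U_{1/2}$ and $U_{3/4}$. For $x\in[0,\nu]$ consider the rule
\[
t=\one_{U_1}+(1-x/\nu)\one_{U_{3/4}},\qquad
u=\one_{U_1\cup U_{3/4}\cup\Gamma}+\frac{k-|\Gamma|-x}{k}\one_{U_{1/2}} .
\]
It has $|s|=k$ and
\[
\TP=m_1+\nu\tau+y(\Gamma)+(k-|\Gamma|-x)\rho,\qquad\FP=(\nu-x)(1-\tau).
\]
Suppose that $(\rho,\tau)$ is within $0.01$ of $(1/2,3/4)$ in each coordinate. Then $\TP+\FP\ge m+0.14k-1$ at $x=0$, and $\TP+\FP\le m-0.11k+1$ at $x=\nu$. Since $k\ge80$, some $x$ gives $\TP+\FP=m$. Solving for it shows that $\OPT\ge m+\Psi(\rho,\tau)$, where
\[
\Psi(\rho,\tau)=\frac{1-\tau}{1-\tau+\rho}\Bigl(m_1-m+\nu\tau+y(\Gamma)+(k-|\Gamma|-\nu)\rho\Bigr).
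\]
On this box, $\Psi$ and its first two derivatives are $O(k)$. The pair $(\rho,\tau)$ is independent of $(\Gamma,y(\Gamma))$, has mean $(1/2,3/4)$ and variances $O(1/k)$, and leaves the box with probability $O(1/k)$. Outside the box we still have $\OPT\ge m_1\ge m-k$. Taylor's theorem gives
\[
\EE\,\OPT\ge m+\EE\,\Psi(\tfrac12,\tfrac34)-C=V_0+\tfrac13\EE\bigl[y(\Gamma)-|\Gamma|/2\bigr]-C .
\]
Subtracting Step~1, the expected regret is at least
\begin{equation}\label{eq:groups}
\tfrac13\sum_g\EE\,\Lambda_g-C,\qquad
\Lambda_g=\begin{cases}\Delta_g(\ell-N_g)&\text{if }\sigma_g=1,\\ \Delta_gN_g&\text{if }\sigma_g=-1.\end{cases}
\end{equation}

\textit{Step 3: A single group.} Fix a group, and condition on everything outside it and on the randomness of the procedure. The run is then determined by the sequence of labels revealed in the group. Let $\PP_\delta$ be the law under which these are i.i.d.\ with mean $1/2+\delta$. If an event $E$ depends on at most $q$ labels and $|\delta|\le1/(8\sqrt q)$, the Cauchy--Schwarz inequality gives
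\begin{equation}\label{eq:change}
\PP_\delta(E)\ge(1-4\delta^2)^q\,\PP_0(E)^2\ge\tfrac{15}{16}\PP_0(E)^2 .
\end{equation}

Put $n_1=(\ell/2)^{2^{r-1}/(2^r-1)}$ and $n_j=n_1^{2-2^{1-j}}$, so that $n_0=1$ and $n_r=\ell/2$. Let $\Delta_g$ be uniform on the values $\delta_j=1/(8\sqrt{n_{j-1}})$, $1\le j\le r$. Note that $\delta_jn_j=n_1/8$.

Let $E_j$ be the event that $j$ is the first index for which waves $1,\dots,j$ screen at least $n_j$ units of the group. Let $E_{r+1}$ be the event that there is no such index. For $j\le r$, the event $E_j$ depends only on the first $\lfloor n_{j-1}\rfloor$ labels, and under $\PP_{-\delta_j}$ it forces $\Lambda_g\ge n_1/8$. The event $E_{r+1}$ depends only on the first $\lfloor n_{r-1}\rfloor$ labels, and under $\PP_{\delta_r}$ it forces the same loss. These events partition the sample space, so~\eqref{eq:change} gives
\[
\EE\,\Lambda_g\ge\frac1{2r}\cdot\frac{n_1}8\cdot\frac{15}{16}\sum_{j=1}^{r+1}\PP_0(E_j)^2\ge\frac{15\,n_1}{256\,r(r+1)} .
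\]
Substituting in~\eqref{eq:groups} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (Minimax Lower Bound)]
We allow the free labels throughout.

\textbf{Case (i), $k>n/400$.} If $k<80$, the constant $C$ absorbs the bound. Otherwise use the preceding construction with $d'=\min\{d,\lfloor k/40\rfloor\}$ and the single value $\Delta_g=1/(8\sqrt{2\ell})$. The derivation of~\eqref{eq:groups} is unchanged.

Condition also on which units have free labels. The event $\{N_g\ge\ell/2\}$ and its complement depend on at most $2\ell$ labels from the group. Applying~\eqref{eq:change} to the first with $\sigma_g=-1$ and to the second with $\sigma_g=1$ gives $\EE\Lambda_g=\Omega(\sqrt\ell)$. The regret is therefore $\Omega(\sqrt{d'k})-C$. This suffices, because $k\le m\le n<400k$.

\textbf{Case (ii), $k\le n/400$.} Put
\[
w=\min\{m,\lfloor n/400\rfloor\},\qquad D=\min\{d-1,w\},\qquad\ell=\lceil2w/D\rceil .
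\]
Then $w\ge k$, $w\ge m/400$ and $2w\le D\ell\le3w$. Let a set $U_1$ of $m-w$ units have risk $1$. Divide the other units into as many groups of size $\ell$ as possible, and give the remainder risk $0$. The number of groups is $N\ge n/(4\ell)\ge nD/(12w)$.

Each group is independently \emph{good} with probability $\pi=D/N\le0.03$. Good groups have risk $1/2+\Delta$ and the others have risk $1/2$, where
\[
\Delta=\min\bigl\{\tfrac14,\tfrac1{80}\sqrt{N/k}\bigr\}.
\]
Let $\mathcal F$ consist of the indicators of $U_1$, of $U_1$ together with any $D$ groups, and of $U_1$ together with all groups. A shattered set of two or more units must consist of units from distinct groups. Among $D+2$ such units, no set of the class selects exactly $D+1$. So the VC dimension is at most $D+1\le d$.

\textit{Step 1: The benchmark.} If at least $D$ groups are good, let $\Gamma$ be the union of the first $D$ of them. This has probability at least $1/2$, since an integer mean of a binomial variable is also a median. Otherwise let $\Gamma$ be the union of all groups. In both cases $|\Gamma|\ge2w$.

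With $\rho=y(\Gamma)/|\Gamma|$, the rule
\[
t=\one_{U_1}+(w-k\rho)\one_\Gamma/|\Gamma|,\qquad s=k\one_\Gamma/|\Gamma|
\]
is feasible and has value $m-w+w\rho+k\rho(1-\rho)$. Given $\mu$, write $\EE\rho=1/2+\delta$ with $0\le\delta\le\Delta$. We have $k\operatorname{Var}\rho\le1/8$ and $k\delta^2\le w\delta/4$. Consequently
\[
\EE\,\OPT\ge m-\tfrac w2+\tfrac k4+\tfrac38\Delta w-\tfrac18 .
\]

\textit{Step 2: The procedure.} We may assume that it serves all of $U_1$, since exchanging another recipient for a unit of $U_1$ never lowers its value. Let $X_g$ count the units of group $g$ in $S\cup T$, so that $\sum_gX_g\le2w$. Let $X$ be the sum of $X_g$ over good groups. Inequality~\eqref{eq:dual} with $\lambda=1/2$ gives
\[
\EE\,y(R)\le m-\tfrac w2+\tfrac k4+\Delta\,\EE X .
\]
Let $O_g$ count the labels observed in group $g$, including free ones. Write $\EE_g^+$ and $\EE_g^-$ for expectation given that $g$ is, or is not, good. Since $\pi\le1/2$,
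\[
\sum_g\EE_g^-X_g\le4w,\qquad\sum_g\EE_g^-O_g\le4k .
\]
By the chain rule, the relative entropy of the run under $\EE_g^-$ with respect to the run under $\EE_g^+$ is at most $4\Delta^2\EE_g^-O_g$. Pinsker's inequality gives $\EE_g^+X_g\le\EE_g^-X_g+\ell\Delta\sqrt{2\EE_g^-O_g}$. Summing and using Cauchy--Schwarz,
\[
\EE X=\pi\sum_g\EE_g^+X_g\le4\pi w+\pi\ell\Delta\sqrt{8Nk}\le0.12w+3w\Delta\sqrt{8k/N}\le w/4 .
\]
The expected regret is thus at least $(\Delta w-1)/8$. Finally,
\[
\Delta w=\Omega\bigl(\min\{w,\sqrt{Dnw/k}\}\bigr)=\Omega\bigl(\min\{m,\sqrt{dnm/k}\}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split} (Learning the Split)]
(i) Add the split $(k_p,m_p)$ to the coordinates of a rule, with the constraints
\[
k_0\le k_p\le m_p,\qquad\kappa k_p+m_p=B,\qquad|s|\le k_p,\qquad|t|\le m_p .
\]
Set $W_y(p)=\min\{\TP,m_p-\FP\}$. This is a concave function on a polytope, and its maximum is $\OPT(k_0)$.

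Run the first $r-1$ waves with the parameters for $(k,m)=(k_0,B)$. In the last wave and the allocation, use $\bar k=\sum_jg_jk_{p^j}$ and $\bar m=\sum_jg_jm_{p^j}$. These are known before the last wave, and satisfy $\bar k\ge k_0$ and $\kappa\bar k+\bar m=B$.

Step~1 in the proof of Theorem~\ref{thm:main} is unchanged, because $m_p$ is not estimated. Step~2 uses only $|u^j|\le2B$ and $\bar k\ge k_0$. Step~3 holds with $(\bar k,\bar m)$, because
\[
\sum_jg_j|s^j|\le\bar k,\qquad \bar m-\sum_jg_j\FP(p^j)=\sum_jg_j\bigl(m_{p^j}-\FP(p^j)\bigr).
\]
Scaling $z$ to total at most $\lfloor\bar m\rfloor$ before rounding costs at most $1$.

(ii) Take a rule that is feasible for a split with $k<k_0$. Moving to the split with $k=k_0$ lowers $W_y$ by at most $k_0$. By~\eqref{eq:W}, $\OPT(0)\le\OPT(k_0)+k_0$. Apply (i) with $k_0=(\omega^2B)^{1/3}$. If this exceeds $B/2$, the bound is trivial.

For the lower bound, put $\lambda=1-\kappa/2$. Take two groups of size $B$ with risks $\lambda+\Delta$ and $\lambda-\Delta$ in random order, where $\Delta\le\kappa/4$. The other units have risk $0$, and $\mathcal F$ consists of the two risk vectors. Serving the better group gives $\EE\,\OPT(0)\ge(\lambda+\Delta)B$.

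Inequality~\eqref{eq:dual} holds with $m$ replaced by $B-\kappa\EE|S|$. Each screened unit then contributes at most $1-\lambda-\lambda\kappa=-\kappa(1-\kappa)/2$. Let $\mathrm{TV}$ be the total variation distance between the runs under the two orders. The difference between the numbers of units of $T$ in the two groups lies in $[-B,B]$, so $T$ contributes at most $\Delta B\cdot\mathrm{TV}$ on average. The expected regret is at least
\[
\Delta B(1-\mathrm{TV})+\tfrac12\kappa(1-\kappa)\,\EE|S| .
\]
Pinsker's inequality, applied in both directions and averaged, gives $\mathrm{TV}^2\le C_\kappa\Delta^2\EE|S|$ for a constant $C_\kappa$. Choose $\Delta=\varepsilon B^{-1/3}$ with $\varepsilon=\min\{\kappa/4,1/(2\sqrt{C_\kappa})\}$. Then either $\EE|S|\ge B^{2/3}$ or $\mathrm{TV}\le1/2$. In both cases the regret is at least $c_\kappa B^{2/3}$.
\end{proof}

\end{document}
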